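# What Non-Gaussianity Identifies in a Structural Vector Autoregression with Hidden Variables and Unknown Sensors

Claude

*Autonomous unpublished manuscript*

## Abstract

Non-Gaussianity identifies a structural vector autoregression when all variables are measured directly. In practice many variables are hidden, and each of the others is seen through its own unknown filter, which can reverse the apparent order of events. We determine what remains identifiable. The model is linear and stable, with independent non-Gaussian disturbances, any finite number of hidden variables, non-instantaneous feedback, unknown sensor filters, and Gaussian noise of unknown covariance. We assume that the fastest paths from a disturbance to an observed variable do not cancel. The distribution of the data then determines the ancestor relation, the fastest connections, and a finite list containing the matrix of direct effects, expressed in sensor units. In discrete time this list is exactly the identified set, and knowing the sensors would not shorten it. If the observed variables do not influence the hidden ones, then for almost all edge strengths the distribution yields the whole graph between the observed variables, including its feedback loops. The positive results also hold for continuous-time systems driven by Lévy noise and sampled at any fixed interval, for almost all smooth sensors.

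**Keywords:** structural vector autoregression, non-Gaussianity, hidden variables, blind deconvolution, identifiability, causality

## 1. Introduction

Causal analysis of time series has two main sources of information. One is that causes precede their effects (Granger, 1969). The other is that independent non-Gaussian disturbances can be unmixed (Shimizu et al., 2006). Hyvärinen et al. (2010) combined them and proved that a structural vector autoregression (SVAR) is identifiable if its instantaneous effects are acyclic.

That theorem requires every variable to be recorded, and recorded without distortion. The applications in the same paper show how demanding this is. Stock markets close at different hours, and the authors note that an apparently instantaneous effect may reflect the time difference. In brain imaging, only a few of the active sources enter the analysis. In functional MRI, each region is also seen through its own hemodynamic response, which can make a cause appear after its effect (David et al., 2008), and the measurements are noisy and slow (Ramsey et al., 2010).

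These difficulties reinforce each other. With hidden variables there are more disturbances than channels, so we must decide which disturbance belongs to which observed variable. In an acyclic graph we can ask which channels a disturbance reaches, but with feedback it may reach all of them. With reliable clocks we can ask which channel responds first, but with unknown sensors this says nothing.

Our solution is to compare the disturbances with each other. In discrete time, let $t_{iu}$ be the first lag at which disturbance $u$ appears in channel $i$. Let $\delta_i$ be the delay of sensor $i$, and let $D_{ij}$ be the shortest travel time from variable $j$ to variable $i$. If fastest paths do not cancel, the triangle inequality gives

$$\max_u\,(t_{iu}-t_{ju})=D_{ij}+\delta_i-\delta_j, \tag{1}$$

where $u$ ranges over the disturbances that appear in channel $j$. The disturbance of variable $j$ attains this maximum for all $i$ at once. The sensors change the value of the maximum, but they do not change which disturbances attain it.

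We develop this observation into two theorems for stable linear models with independent non-Gaussian disturbances, no instantaneous cycles, and no cancellation of fastest paths.

- Theorem 6 allows any finite hidden structure. It identifies the ancestor relation and the fastest connections, and reduces the direct effects to an explicit finite list. In discrete time every member of the list is attained, which gives a necessary and sufficient condition for identifiability.
- Theorem 7 treats hidden variables that the observed ones do not influence. For almost all edge strengths, one fixed rule recovers the whole directed graph between the observed variables.

The positive statements hold at any sampling interval for continuous-time systems driven by Lévy noise, under a condition that almost all smooth sensors satisfy. Our subject is identifiability. We give a consistent estimator for a class of finite-order models, but no efficient algorithm or error rate.

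Section 2 defines the model and reviews earlier work. Section 3 shows that the non-degeneracy assumptions are generic. Section 4 separates the disturbances, and Section 5 assigns them to variables and proves the main theorems. Examples follow in Section 6, extensions in Section 7, and conclusions in Section 8.

## 2. A Non-Gaussian Model with Hidden Variables and Unknown Sensors

We treat discrete and continuous time in one notation.

### 2.1 Background and Notation

A *filter* is a finite signed measure on the time axis whose support is bounded below. In discrete time, this is a summable sequence that vanishes at all sufficiently negative lags. A filter is *causal* if it is supported in $[0,\infty)$.

We identify a filter with its Laplace transform $f(s)=\int e^{-st}f(dt)$, which is analytic for $\operatorname{Re}s>0$, and we write convolution as a product. The filters form an integral domain. Its field of fractions is denoted by $K$. In discrete time, $z=e^{-s}$ is the lag operator.

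For $\ell=(\tau,\rho)\in\mathbb R^2$, put $m_\ell(s)=e^{-\tau s}s^{-\rho}$. We say that $f\in K$ has *latency* $\ell$ and *leading coefficient* $\beta\neq0$ if

$$f(s)=(\beta+o(1))\,m_\ell(s).$$

All limits of elements of $K$ are taken as $s\to+\infty$ along the real axis. Latencies add under multiplication and are ordered lexicographically. Zero has latency $\infty$. A causal filter cannot have negative latency, because its transform is bounded.

In discrete time every nonzero filter has a latency, namely its first nonzero lag, with $\rho=0$. In continuous time, $\tau$ is a pure delay and $\rho$ describes how gradually the response begins.

Let $\mathbf B$ be a square matrix whose entries have latencies. Its graph has an edge $j\to i$ when $b_{ij}\ne0$. Paths do not repeat vertices. The latency of a path is the sum of those of its edges, and its leading coefficient is the product of theirs. Let $D_{ij}$ be the least latency of a path from $j$ to $i$, with $D_{ii}=0$, and with $D_{ij}=\infty$ if there is no path. Let $\alpha_{ij}$ be the sum of the leading coefficients of the paths attaining $D_{ij}$, with $\alpha_{ii}=1$.

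### 2.2 Definition of the Model

There are $N$ variables, where $N$ is finite and unknown. Those in $O=\{1,\dots,n\}$, $n\ge2$, are observed, and those in the complement $\bar O$ are hidden. The model is

$$\mathbf x=\mathbf B\mathbf x+\mathbf e,\qquad y_i(t)=(h_ix_i)(t)+\eta_i(t),\quad i\in O,\ t\in\mathbb Z. \tag{2}$$

Write $\mathbf G=(\mathbf I-\mathbf B)^{-1}$ and $\mathbf H=\operatorname{diag}(h_i)$. Let $\mathbf g_u$ be column $u$ of $\mathbf G$, restricted to the rows in $O$. We assume the following.

1. *Stability.* The entries of $\mathbf B$ and $\mathbf G$ are causal filters, and those of $\mathbf B$ have latencies.
2. *No instantaneous cycles.* Every directed cycle, including every self-loop, has positive latency.
3. *Non-Gaussianity.* There is a set $U\supseteq O$ of *sources* whose disturbance processes $e_u$ are mutually independent and non-Gaussian. The other disturbances are zero. The noise $\boldsymbol\eta$ is a Gaussian process with bounded second moments, independent of the disturbances.
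4. *Sensors.* Each $h_i$ is a nonzero filter. It need not be invertible.
5. *No cancellation at onset.* We have $\alpha_{iu}\ne0$ whenever $i\in O$, $u\in U$ and $D_{iu}<\infty$.

The noise may be correlated over channels and time, so it also covers hidden variables with independent Gaussian disturbances. Sources with no path to $O$ have no effect on the data and are dropped from $U$.

We consider two settings.

**Discrete time.** Each $e_u$ has zero mean and satisfies $\operatorname{var}(\sum_t a_te_u(t))\le c\sum_ta_t^2$ for some constant $c$. Non-Gaussianity means that some finite linear combination of its values is non-Gaussian. Temporal dependence and heteroscedasticity are allowed. We put $\mathbf f_u=\mathbf H\mathbf g_u$.

**Continuous time.** The sampling interval is arbitrary and serves as the unit of time. Each disturbance is $e_u=r_u\,dL_u$, where $r_u$ is a nonzero causal filter and $L_u$ is a centred Lévy process with finite variance and Lévy measure $\nu_u\neq0$. Each $h_i$ is a continuous function with $\sum_k\sup_{[k,k+1]}|h_i|<\infty$. The kernels $\mathbf f_u=\mathbf H\mathbf g_ur_u$ inherit these two properties, and (2) means

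$$\mathbf y(k)=\sum_{u\in U}\int \mathbf f_u(k-t)\,dL_u(t)+\boldsymbol\eta(k).$$

For example, a stable equation $d\mathbf x=\mathbf F\mathbf x\,dt+d\mathbf L$ has $\mathbf B=(\mathbf F+\mathbf I)/(s+1)$ and $r_u=1/(s+1)$.

Let $\gamma_u(t)=(\mathbf f_u(t+k))_{k\in\mathbb Z}$ be the sampled response to one impulse. In continuous time we need one more assumption.

6. *No coincidence on the sampling grid.* If $\gamma_u(t)=c\,\gamma_v(t')$ for sources $u,v$ and real $t,t',c$, then $\mathbf f_u(t+\cdot)=c\,\mathbf f_v(t'+\cdot)$ on all of $\mathbb R$.

A model satisfying the assumptions of its setting is *admissible*. A quantity is *identifiable* if it agrees between any two admissible models of the same setting that give $\mathbf y$ the same distribution. The two models may have different sensors and different numbers of hidden variables.

Since a walk decomposes into a path and cycles, Assumption 2 gives

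$$D_{iu}\le D_{ij}+D_{ju},\qquad D_{k_1k_2}+D_{k_2k_3}+\dots+D_{k_rk_1}>0 \tag{3}$$

for distinct $k_1,\dots,k_r$ with $r\ge2$.

Our first target is the *first-arrival graph* on $O$. It contains $j\to i$, for $j\ne i$, if $D_{ij}$ is finite and $D_{ij}<D_{ik}+D_{kj}$ for all other $k\in O$. In words, every fastest path from $j$ to $i$ avoids the other observed variables.

Our second target is the matrix of direct effects. Eliminating the hidden variables from $\mathbf I-\mathbf B$ leaves the Schur complement $\mathbf W=\mathbf G_{OO}^{-1}$. It exists and has nonzero diagonal, because the principal minors of $\mathbf I-\mathbf B$ are nonzero (Lemma 1). When the other observed variables are held fixed, the effect of $x_j$ on $x_i$ is $-W_{ij}/W_{ii}$. In sensor units it is

$$C_{ij}=-\frac{h_i}{h_j}\,\frac{W_{ij}}{W_{ii}}\quad(i\ne j),\qquad C_{ii}=0. \tag{4}$$

The zero pattern of $\mathbf C$ and its products around cycles do not depend on the sensors. Define

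$$\mathcal C(\mathbf A)=\mathbf I-\operatorname{diag}(\mathbf A^{-1})^{-1}\mathbf A^{-1}.$$

This is unchanged when the columns of $\mathbf A$ are rescaled, and $\mathbf C=\mathcal C(\mathbf H\mathbf G_{OO})$.

### 2.3 Relation to Other Models

#### 2.3.1 Instantaneous Non-Gaussian Models

Hoyer et al. (2008) observed that a hidden disturbance can sometimes be exchanged with that of an observed variable. Salehkaleybar et al. (2020) characterized these exchanges in acyclic models through sets of descendants. Theorem 6 is modelled on their result, and its list reduces to theirs for static models with ideal sensors. Choosing among the exchanges by sparsity, the idea behind Theorem 7, appears for acyclic models in Adams et al. (2021) and Yang et al. (2022).

In static models with feedback, cycles can be reversed without changing the distribution (Lacerda et al., 2008). Dai et al. (2026) characterize the equivalence classes when there are both cycles and hidden variables. We show that positive latency around cycles removes this reversal, even though the sensors conceal the order of events between channels.

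#### 2.3.2 Autoregressive Models

The model of Hyvärinen et al. (2010) is (2) with polynomial $\mathbf B$, $N=n$, $\mathbf H=\mathbf I$ and $\boldsymbol\eta=0$. Assumption 2 is their acyclicity assumption.

Geiger et al. (2015) generically identify the observed block of a first-order non-Gaussian model, with direct measurements and at most as many hidden as observed series. Gong et al. (2015) and Tank et al. (2019) use non-Gaussianity to undo subsampling in first-order models without hidden series or sensor filters. Bae et al. (2026) treat indirect measurements through nonstationarity, assuming no hidden confounding.

Granger causality is unchanged by causal filters with stable causal inverses (Barnett and Seth, 2011). It is sensitive to general filters, noise and subsampling (Anderson et al., 2019).

#### 2.3.3 Max-Linear Models

The algebra behind (1) is standard: the columns of a shortest-path matrix generate a min-plus cone (Butkovič, 2010). Gissibl et al. (2021) use extreme ratios of observations in a similar way to identify max-linear networks. Here this algebra is applied to the onsets of linear responses.

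## 3. Why the Non-Degeneracy Assumptions Are Generic

Assumptions 5 and 6 exclude coincidences. The role of the first is explained by the following consequence of the gain formula of Mason (1956).

**Lemma 1** *Let $\mathbf B$ be a square matrix over $K$ whose entries have latencies and whose cycles have positive latency. Then every principal minor of $\mathbf I-\mathbf B$ tends to one. The $(i,j)$ entry of $(\mathbf I-\mathbf B)^{-1}$ is $(\alpha_{ij}+o(1))m_{D_{ij}}$ if $D_{ij}<\infty$, and zero otherwise.*

**Proof:** Expanding over permutations, a principal minor equals one plus a signed sum of products of entries along disjoint cycles. Each such product tends to zero. The same expansion of a cofactor gives

$$[(\mathbf I-\mathbf B)^{-1}]_{ij}=\sum_{\pi}b(\pi)\,\frac{\det(\mathbf I-\mathbf B)_{\pi^c\pi^c}}{\det(\mathbf I-\mathbf B)}.$$

Here $\pi$ ranges over the paths from $j$ to $i$, $b(\pi)$ is the product of the entries along $\pi$, and $\pi^c$ is the set of vertices off $\pi$. The sum is finite and each ratio tends to one. ∎

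Thus Assumption 5 says that $G_{iu}$ has latency exactly $D_{iu}$ for all $i\in O$ and $u\in U$. It holds automatically if fastest paths are unique, or if all leading coefficients are positive.

To vary the edge strengths, fix a nonzero filter $b^\circ_{ij}$ for each edge and put

$$b_{ij}=\lambda_{ij}b^\circ_{ij},\qquad\lambda_{ij}\in\mathbb R\setminus\{0\}. \tag{5}$$

To vary the sensors, let $\mathcal H$ be the separable Banach space of $C^1$ functions $\mathbf h:\mathbb R\to\mathbb R^n$ that vanish on $(-\infty,0]$ and have finite norm $\sum_k\sup_{[k,k+1]}(|\mathbf h|+|d\mathbf h/dt|)$.

**Proposition 2** *(a) Assumption 5 holds for Lebesgue-almost every $\lambda$.*

*(b) Fix a continuous-time network, the filters $r_u$ and the sampling interval. Under every Gaussian measure with full support on $\mathcal H$, Assumption 6 holds almost surely.*

**Proof:** (a) Different paths contribute different monomials in $\lambda$. Hence each relevant $\alpha_{iu}$ is a nonzero polynomial.

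(b) We count dimensions, in the manner of Sauer et al. (1991). Fix $u,v$ and write $\theta=(t,t',c)$. Then

$$\mathbf f_u(t+\cdot)-c\,\mathbf f_v(t'+\cdot)=\mathbf H\boldsymbol\mu_\theta,$$

where $\boldsymbol\mu_\theta$ is a vector of filters that does not depend on $\mathbf h$. If $\boldsymbol\mu_\theta=0$, there is nothing to prove.

Otherwise, choose a nonzero component $\mu_{\theta,i}$, and let $t_0$ be the least point of its support. Consider the functionals $\mathbf h\mapsto(h_i\mu_{\theta,i})(k)$ for four distinct integers $k>t_0$. They integrate $h_i$ against measures whose supports end at the distinct positive points $k-t_0$. They are therefore linearly independent, and form a non-degenerate Gaussian vector $\Lambda_\theta\in\mathbb R^4$.

Keep $i$ and the four integers fixed, and let $\theta$ vary in a small cube. The density of $\Lambda_\theta$ stays bounded, by continuity of its covariance. Also, $\theta\mapsto\Lambda_\theta$ is Lipschitz with constant $O(\|\mathbf h\|)$. Suppose $\|\mathbf h\|\le M$ and $\Lambda_\theta$ vanishes somewhere in the cube. Then it has size $O(M\epsilon)$ at one of the $O(\epsilon^{-3})$ points of an $\epsilon$-grid. This has probability $O(M^4\epsilon)$.

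Letting $\epsilon\to0$ and then $M\to\infty$ shows that almost surely there is no zero in the cube. Countably many such cubes cover $\{\theta:\boldsymbol\mu_\theta\ne0\}$. ∎

## 4. Separation of the Disturbances

The *signature* of a source $u$ is the line in $K^n$ spanned by $\mathbf H\mathbf g_u$, or equivalently by $\mathbf f_u$. It describes how the source appears in the channels, up to a filter common to all of them. Let $\mathcal S$ be the set of signatures.

**Proposition 3** *In both settings, $\mathcal S$ is identifiable.*

In the proofs, primes refer to a second admissible model with the same distribution.

### 4.1 Proof in Discrete Time

We adapt the differencing argument of Kagan et al. (1973, Chapter 10) to the ring of filters. We use two classical facts, which can also be found in that book. A characteristic function that equals the exponential of a polynomial near zero is Gaussian (Marcinkiewicz). Independent summands of a Gaussian variable are Gaussian (Cramér). Constants count as Gaussian.

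Write $\langle c,e\rangle=\sum_tc(t)e(-t)$, summing also over channels for vectors. For a vector $\mathbf a$ of filters,

$$\langle\mathbf a,\mathbf y\rangle=\sum_u\langle\mathbf a^T\mathbf f_u,e_u\rangle+\langle\mathbf a,\boldsymbol\eta\rangle,$$

with convergence in $L^2$. For small $\|\mathbf a\|_1$, we take logarithms of characteristic functions in both models and subtract:

$$\sum_{l\in\mathcal S\cup\mathcal S'}\Phi_l(\mathbf a)=Q(\mathbf a). \tag{6}$$

Here $\Phi_l$ is the sum of $\log E\exp(\mathrm i\langle\mathbf a^T\mathbf f_u,e_u\rangle)$ over the sources with signature $l$, minus the corresponding sum in the second model. The noise contributes $Q$, a polynomial of degree at most two.

Suppose that $l_0=K\mathbf f_{u_0}$ belongs to $\mathcal S$ but not to $\mathcal S'$. Let $l_1,\dots,l_r$ be the other lines in (6), where $r\ge1$. By linear algebra there is an $\mathbf a_k\in K^n$ that annihilates $l_k$ and satisfies $\mathbf a_k^T\mathbf f_{u_0}=1$. Multiply all these vectors by a common denominator $d\ne0$. They are now vectors of filters, and $\mathbf a_k^T\mathbf f_{u_0}=d$ for every $k$.

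Take a finitely supported filter $c$, and substitute $\mathbf a=\sum_k\xi_kc\,\mathbf a_k$ with small real $\xi_k$. For $k\geq1$, the term $\Phi_{l_k}$ does not depend on $\xi_k$. The term $\Phi_{l_0}$ equals $\psi(\xi_1+\dots+\xi_r)$, where $\psi$ is the log-characteristic function of

$$Z=\sum_{u:\ \mathbf f_u\in l_0}\langle c\,\mathbf a_1^T\mathbf f_u,e_u\rangle.$$

Apply a difference with a small step $\epsilon$ in each $\xi_k$, and two more in $\xi_1$. This removes $Q$ and all the terms except $\Phi_{l_0}$. So the differences of $\psi$ of order $r+2$ vanish near zero. Being continuous, $\psi$ is a polynomial there. Hence $Z$ is Gaussian, and so is its summand $\langle cd,e_{u_0}\rangle$.

After a shift, $d$ is a nonzero bounded analytic function of $z$ in the unit disc. Its Fourier transform is therefore nonzero almost everywhere, and the filters $cd$ are dense in $\ell^2(\mathbb Z)$. By the variance bound, every finite linear combination of values of $e_{u_0}$ is an $L^2$ limit of Gaussian variables. This contradicts Assumption 3. Thus $\mathcal S\subseteq\mathcal S'$, and symmetry gives equality. ∎

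### 4.2 Proof in Continuous Time

We show that each source traces a curve in the Lévy measure of the samples, and that the distribution of its jumps fixes the speed along the curve.

*The Lévy measure.* The maps $\gamma_u$ are continuous into $\ell^2=\ell^2(\mathbb Z;\mathbb R^n)$. They never vanish, by Assumption 6 with $c=0$. Let $\Pi$ be the sum over $u$ of the images of $dt\,\nu_u(dx)$ under $(t,x)\mapsto x\gamma_u(t)$.

Every finite block of $\mathbf y$ is infinitely divisible. Its Lévy measure is the corresponding projection of $\Pi$, with the origin removed (Rajput and Rosiński, 1989). Lévy measures are unique and are unaffected by Gaussian noise. For each coordinate $\xi_i(k)$ of $\ell^2$, the finite measure $\xi_i(k)^2\,\Pi(d\xi)$ is thus determined on cylinder sets, and hence on all Borel sets. Summing over the coordinates gives $\Pi=\Pi'$.

*The curves.* Merge sources whose kernels agree up to a shift and a scalar factor, adding their suitably scaled Lévy measures. This changes neither $\Pi$ nor $\mathcal S$. A nonzero integrable function is not proportional to a nontrivial shift of itself, since its absolute value would then be periodic. Assumption 6 now implies that $(u,t)\mapsto[\gamma_u(t)]$ is injective, where brackets denote points in the projective space of $\ell^2$.

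The norm $\|\gamma_u(t)\|$ is continuous, positive and periodic, while every coordinate tends to zero as $|t|\to\infty$. Thus $[\gamma_u(t)]$ has no accumulation point as $|t|\to\infty$. The curves are therefore disjoint, closed, embedded copies of $\mathbb R$. They are the connected components of the support of the projective image of $\Pi$, so both models have the same curves.

*The speed.* Suppose source $v$ of the second model has the same curve as source $u$ of the first. Then

$$\gamma'_v(t)=a(t)\,\gamma_u(\phi(t)),$$

where $\phi$ is a homeomorphism of $\mathbb R$ and $a$ is continuous and never zero. Shifting the sequences by one sample gives $\phi(t+1)=\phi(t)+1$, so $\phi$ is increasing. Comparing $\Pi$ and $\Pi'$ over an arc gives, for every measurable $w\ge0$ and $t_1<t_2$,

$$(\phi(t_2)-\phi(t_1))\int w\,d\nu_u=\int_{t_1}^{t_2}\!\!\int w(a(t)x)\,\nu'_v(dx)\,dt.$$

The choice $w(x)=x^2$ shows that $d\phi/dt$ exists and is a constant multiple of $a(t)^2$. The choice $w(x)=x^2/(1+x^2)$ then shows that

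$$\int\frac{x^2}{1+a(t)^2x^2}\,\nu'_v(dx)$$

does not depend on $t$. This integral is strictly decreasing in $a(t)^2$, so $a$ is constant. Then $d\phi/dt$ is constant, and $\phi(t+1)=\phi(t)+1$ forces $\phi(t)=t+t_0$. Hence $\mathbf f'_v=a\,\mathbf f_u(\cdot+t_0)$, and the two signatures agree. ∎

## 5. Identification of the Causal Structure

The signatures come without labels. We now assign them to variables.

### 5.1 Definition of the Method

We represent each signature by any vector spanning it.

1. Call $\mathbf p\in\mathcal S$ an *anchor* of $j\in O$ if $p_j\ne0$ and the following holds. For every $i$ with $p_i\ne0$ and every $\mathbf q\in\mathcal S$ with $q_j\ne0$, we have $q_i\ne0$, and the cross-ratio
$$\frac{p_i\,q_j}{p_j\,q_i} \tag{7}$$
has nonnegative latency.
2. Call $\mathbf A$ an *anchor matrix* if, for each $j$, its $j$th column is an anchor of $j$, scaled so that $A_{jj}=1$.
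3. Form the list of the matrices $\mathcal C(\mathbf A)$ over all anchor matrices $\mathbf A$.

These steps use only $\mathcal S$. By Proposition 3, their output is a function of the distribution of the data.

### 5.2 The Identified Set

Say that a source $u$ is *masked* by $j\in O$ if $D_{ju}<\infty$ and

$$D_{iu}=D_{ij}+D_{ju}\quad\text{for all }i\in O. \tag{8}$$

This means that $u$ cannot reach any observed variable faster than by passing through $j$. Each $j$ masks itself and, by (3), no other observed variable.

**Lemma 4** *The signature of a source $u$ is an anchor of $j$ if and only if $u$ is masked by $j$.*

**Proof:** Take $\mathbf p=\mathbf H\mathbf g_u$ and $\mathbf q=\mathbf H\mathbf g_v$. By Lemma 1 and Assumption 5, $p_i\ne0$ exactly when $D_{iu}<\infty$. The sensors cancel in (7). When its four entries are nonzero, its latency is

$$(D_{iu}-D_{ju})-(D_{iv}-D_{jv}).$$

Suppose $u$ is masked by $j$, and that $p_i\ne0$ and $q_j\ne0$. Then $D_{iu}-D_{ju}=D_{ij}$ is finite, and $D_{iv}-D_{jv}\le D_{ij}$ by (3). So $q_i\ne0$ and the latency is nonnegative.

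Conversely, suppose $\mathbf p$ is an anchor of $j$, and take $v=j$. If $D_{iu}$ is finite, we obtain $D_{iu}-D_{ju}\ge D_{ij}$, and (3) gives equality. If $D_{iu}=\infty$, then (3) gives $D_{ij}=\infty$. In both cases (8) holds. ∎

Every anchor matrix therefore arises by choosing, for each $j$, a source $u_j$ masked by $j$. It has the form

$$\mathbf A=\mathbf H\tilde{\mathbf A}\mathbf H^{-1},\qquad\tilde A_{ij}=G_{iu_j}/G_{ju_j}, \tag{9}$$

and $\tilde A_{ij}$ has latency $D_{ij}$, whichever choice is made.

**Lemma 5** *The matrix $\tilde{\mathbf A}$ is invertible, and the diagonal entries of its inverse tend to one. The entry $(\tilde{\mathbf A}^{-1})_{ij}$ is $O(m_{D_{ij}})$ if $D_{ij}<\infty$, and zero otherwise. It is nonzero if $j\to i$ is a first-arrival edge.*

**Proof:** Apply Lemma 1 to $\mathbf I-\tilde{\mathbf A}$. By (3), its cycles have positive latency and its least path latencies are again $D_{ij}$. For a first-arrival edge, the edge itself is the only fastest path, so its leading term cannot cancel. ∎

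In particular, $\mathcal C(\mathbf A)$ is well defined, and $u_1,\dots,u_n$ are distinct.

**Theorem 6** *Consider an admissible model in either setting, and let $k_j$ be the number of anchors of $j$.*

*(a) Every admissible model of that setting with the same distribution satisfies $D'_{ij}=D_{ij}+\theta_i-\theta_j$ on $O$, for some offsets $\theta_i\in\mathbb R^2$. Hence the ancestor relation on $O$, the round-trip latencies $D_{ij}+D_{ji}$ and the first-arrival graph are identifiable.*

*(b) The list of matrices $\mathcal C(\mathbf A)$ has exactly $k_1\cdots k_n$ members. It contains the direct-effect matrix of every such model. Every member is nonzero on all first-arrival edges.*

*(c) In discrete time, every member of the list is the direct-effect matrix of an admissible model with the same distribution and the same sensors. That model can be taken to have finite order if the given one does.*

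*Consequently, $\mathbf C$ is identifiable if every masked source has the same signature as the variable masking it. In discrete time this condition is also necessary.*

**Proof of (a):** The two models have the same anchor matrices. Write one of them in the form (9) for each model. Its zero pattern shows that $D_{ij}$ and $D'_{ij}$ are finite for the same pairs. Put $\chi_i=h_i/h'_i$. For such a pair, $\chi_i/\chi_j=\tilde A'_{ij}/\tilde A_{ij}$ has latency $D'_{ij}-D_{ij}$.

Join these pairs by undirected edges, and choose a root $o$ in each connected component. Multiplying along a path shows that $\chi_i/\chi_o$ has a latency, which we take as $\theta_i$. This proves the formula. The offsets cancel in round trips and in the inequalities defining the first-arrival graph.

**Proof of (b):** In any of the models, the choice $u_j=j$ gives its own matrix $\mathbf C$. Since

$$(\mathbf I-\mathcal C(\mathbf A))^{-1}=\mathbf A\operatorname{diag}(\mathbf A^{-1}),$$

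the matrix $\mathcal C(\mathbf A)$ determines the chosen anchors. Different choices therefore give different members. The last claim follows from Lemma 5.

**Proof of (c):** Fix a choice $u_1,\dots,u_n$. We construct a stable network in which $e_{u_j}$, shifted and rescaled, is the disturbance of $x_j$.

Let $\omega=\det(\mathbf I-\mathbf B)$. Both $\omega$ and $1/\omega=\det\mathbf G$ are causal filters, and $\omega$ has constant coefficient one. Put $\kappa_j=\alpha_{ju_j}z^{D_{ju_j}}$, and let $\mathbf P$ have the columns $\omega\mathbf g_{u_j}/\kappa_j$. By (8), $P_{ij}$ has latency $D_{ij}$, so it is a causal filter. The diagonal entries of $\mathbf P$ have constant coefficient one.

Introduce a hidden source $v_u$ for each $u\in U\setminus\{u_1,\dots,u_n\}$, and hidden variables $w_1,\dots,w_n$ without disturbances. With $e'_j=\kappa_je_{u_j}$, define

$$\begin{aligned}
v_u&=(1-\omega)v_u+e_u,\\
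\mathbf x_O&=(\mathbf P-\omega\mathbf I)\mathbf w+\textstyle\sum_u\omega\mathbf g_uv_u+\mathbf e',\\
\mathbf w&=\mathbf x_O-(\mathbf P-\mathbf I)\mathbf w-\textstyle\sum_u\omega\mathbf g_uv_u.
\end{aligned} \tag{10}$$

These equations give $\omega v_u=e_u$ and $\omega\mathbf w=\mathbf e'$. Hence

$$\mathbf x_O=\mathbf P\mathbf w+\sum_u\omega\mathbf g_uv_u=\sum_{u\in U}\mathbf g_ue_u.$$

With the same sensors and noise, $\mathbf y$ is unchanged. The new observed block of total effects is $\mathbf G'_{OO}=\mathbf P/\omega$, so $\mathbf C'=\mathcal C(\mathbf A)$. Assumptions 3 and 4 clearly persist. We check the others.

*Assumption 1.* All coefficients in (10) are causal filters, and

$$\det\begin{pmatrix}\mathbf I&-(\mathbf P-\omega\mathbf I)\\-\mathbf I&\mathbf P\end{pmatrix}=\omega^n.$$

Thus $\det(\mathbf I-\mathbf B')=\omega^{|U|}$. By Cramer's rule, the entries of $\mathbf G'$ are causal filters.

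*Assumption 2.* The only cycles through the $v_u$ are self-loops of latency at least one. The edge $x_j\to w_j$ has latency zero. An edge from $w_j$ to $x_i$ or $w_i$ has latency $D_{ij}$ if $i\ne j$, and at least one if $i=j$. A cycle using a single index $j$ contains an edge of the last kind. A cycle using several indices has positive latency by (3).

*Assumption 5.* The edges from $v_u$ to $x_i$ and $w_i$ have latency $D_{iu}$. By the triangle inequality, every new path from $x_j$ to $x_i$ has latency at least $D_{ij}$, and every new path from $v_u$ to $x_i$ has latency at least $D_{iu}$. The corresponding total effects, $P_{ij}/\omega$ and $G_{iu}$, have exactly these latencies. By Lemma 1, the bounds are attained and the fastest paths do not cancel.

Finally, if $\mathbf B$ is polynomial in $z$, then so are $\omega$, $\omega\mathbf G$ and $\mathbf P$. In that case (10) has finite order. ∎

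Part (c) leaves the sensors unchanged. In discrete time, therefore, the identified set for $\mathbf C$ is the same whether the sensors are known or unknown.

### 5.3 The Whole Graph under Hidden Confounding

We call the hidden variables *confounders* if $\mathbf B_{\bar OO}=0$. They may influence each other and any number of observed variables. In this case $\mathbf W=\mathbf I-\mathbf B_{OO}$, so the zero pattern of $\mathbf C$ is the graph between the observed variables. Masked confounders can leave the values of $\mathbf C$ ambiguous, but generically they do not conceal this graph.

**Theorem 7** *Fix a graph whose hidden variables are confounders, and fix edge filters $b^\circ_{ij}$ as in (5). There is a Lebesgue-null set of strengths $\lambda$ outside which every admissible model with these edges, in either setting, satisfies*

$$j\to i\ \text{ is an edge}\quad\Longleftrightarrow\quad\mathcal C(\mathbf A)_{ij}\ne0\ \text{ for every anchor matrix }\mathbf A \tag{11}$$

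*for all distinct $i,j\in O$. The null set does not depend on the sensors, disturbances or noise. The right-hand side depends only on the distribution of $\mathbf y$.*

**Proof:** The true $\mathbf C$ is in the list, so the implication from right to left always holds.

For the converse, take any tuple $\mathbf u=(u_1,\dots,u_n)$ of variables and put

$$\mathbf M_{\mathbf u}=\mathbf W\,[\mathbf g_{u_1},\dots,\mathbf g_{u_n}].$$

If $u$ is observed, $\mathbf W\mathbf g_u$ is a coordinate vector. If $u$ is hidden, it is a column of $\mathbf B_{O\bar O}(\mathbf I-\mathbf B_{\bar O\bar O})^{-1}$. Thus $\mathbf M_{\mathbf u}$ does not depend on the strengths of edges within $O$.

For an edge $j\to i$ between distinct observed variables, let $E(\mathbf u,i,j)$ be the Borel set of those $\lambda$ for which $\mathbf M_{\mathbf u}$ is invertible and

$$(\mathbf M_{\mathbf u}^{-1})_{ii}\ne0,\qquad(\mathbf M_{\mathbf u}^{-1}\mathbf W)_{ij}=0.$$

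The last expression is affine in $\lambda_{ij}$, with slope $-(\mathbf M_{\mathbf u}^{-1})_{ii}\,b^\circ_{ij}\neq0$. Hence $E(\mathbf u,i,j)$ meets each line parallel to the $\lambda_{ij}$ axis in at most one point, and is null by Fubini's theorem. We exclude the union of these finitely many sets.

Now let $\mathbf u$ define an anchor matrix, and put $\boldsymbol\Lambda=\operatorname{diag}(G_{ku_k})$. By (9) and Lemma 5, $\mathbf M_{\mathbf u}$ is invertible, with

$$\mathbf M_{\mathbf u}^{-1}=\boldsymbol\Lambda^{-1}\tilde{\mathbf A}^{-1}\mathbf G_{OO}.$$

Consider

$$(\tilde{\mathbf A}^{-1}\mathbf G_{OO})_{ii}=\sum_{k\in O}(\tilde{\mathbf A}^{-1})_{ik}G_{ki}.$$

By Lemmas 1 and 5, the term $k=i$ tends to one. Every other term is zero or $O(m_{D_{ik}+D_{ki}})$, which tends to zero by (3). Therefore $(\mathbf M_{\mathbf u}^{-1})_{ii}\ne0$.

Since $\lambda\notin E(\mathbf u,i,j)$, it follows that $(\mathbf M_{\mathbf u}^{-1}\mathbf W)_{ij}\ne0$. Finally, $\mathbf M_{\mathbf u}^{-1}\mathbf W=\boldsymbol\Lambda^{-1}\tilde{\mathbf A}^{-1}$ has the same off-diagonal zeros as $\mathcal C(\mathbf A)$. ∎

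### 5.4 Consistency

The anchor test concerns exact onsets, so one may ask whether a growing sample can ever decide it. Let $\mathcal P$ be the class of admissible discrete-time models with the following properties:

- The order is finite, and $\sum_t|t||h_i(t)|<\infty$.
- Each disturbance is i.i.d. with a finite third absolute moment.
- The noise is $\boldsymbol\eta=\boldsymbol\Gamma\boldsymbol\zeta$, where $\boldsymbol\zeta$ is standard Gaussian white noise in $\mathbb R^n$, and $\boldsymbol\Gamma$ is causal with $\sum_tt\|\boldsymbol\Gamma(t)\|<\infty$.

No bound on the order or on $N$ is given.

**Proposition 8** *There is an estimator based on $\mathbf y(1),\dots,\mathbf y(T)$ that returns the first-arrival graph with probability tending to one under every model in $\mathcal P$. The same holds for the whole graph between the observed variables, on the subclass whose hidden variables are confounders and which satisfies (11).*

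**Proof:** We use the enumeration idea of Dembo and Peres (1994). Fix $N$, $U$ and the positions, including lags, of the nonzero coefficients of $\mathbf B$. Fix also integer bounds on the coefficients, the third moments, the negative lags of the sensors, and the sums of $|h_i(t)|$ and $\|\boldsymbol\Gamma(t)\|$ with weights $1+|t|$. Use the $\ell^1$ topology for filters and weak convergence for distributions.

The bounds define a compact metric space. Within it, the remaining requirements are open: nonzero coefficients and sensors, stability, non-Gaussianity, Assumption 5, and the non-vanishing of the minors in (11). An open subset of a compact metric space is a countable union of compact sets. So each of the two classes is a union of compact sets $\mathcal K_1,\mathcal K_2,\dots$, on each of which the target graph is constant.

Enumerate the finitely supported rational vectors $\mathbf a_k$. Let $w_k$ be one plus $\|\mathbf a_k\|_1$ plus the length of the time window of $\mathbf a_k$. For characteristic functionals $\varphi(\mathbf a)=E\exp(\mathrm i\langle\mathbf a,\mathbf y\rangle)$, put

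$$\operatorname{dist}(\varphi,\varphi')=\sum_k2^{-k}w_k^{-1}|\varphi(\mathbf a_k)-\varphi'(\mathbf a_k)|.$$

This distance separates distributions and is continuous in the parameters on each $\mathcal K_r$.

Estimate $\varphi(\mathbf a_k)$ by averaging over all time shifts that fit in the record, or by zero if the window is longer than $T/2$. The process $\mathbf y$ is a summable filter of independent variables. The Efron–Stein inequality therefore bounds the variance of the average by a constant times $\|\mathbf a_k\|_1^2/T$. When the window is longer than $T/2$, the error is at most $1\le 2w_k/T$. Hence $E\operatorname{dist}(\hat\varphi,\varphi)=O(T^{-1/2})$.

Return the graph of the first $\mathcal K_r$ within distance $T^{-1/3}$ of $\hat\varphi$, or the empty graph if there is none. A fixed set containing the true model qualifies with probability tending to one. Each of the finitely many earlier sets either lies at positive distance from $\varphi$ or contains a model with the true distribution. In the first case it is rejected with probability tending to one. In the second it has the correct graph, by Theorem 6 or (11). ∎

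## 6. Remarks on the Interpretation of the Results

### 6.1 Interaction Between Latencies and Hidden Variables

#### 6.1.1 Example 1: The Confounder Lies in the Middle

Let $x_1$ and $x_2$ influence each other at lag one, and let a hidden source act on both at the same lag. All three disturbances appear in both channels, so zero patterns do not distinguish them.

Let $\delta$ be the delay of the second sensor minus that of the first. The onsets in channel 2 relative to channel 1 are $\delta+1$, $\delta$ and $\delta-1$. Whatever $\delta$ is, the largest belongs to $x_1$, the smallest to $x_2$, and the middle one to the confounder. Thus $\mathbf C$ is identifiable, even when $\delta$ is so large that channel 1 always responds first.

#### 6.1.2 Example 2: A Slow Confounder Can Imitate an Edge

Consider

$$x_1=e_1+u,\qquad x_2=zx_1+e_2,\qquad x_3=zx_2+z^ku+e_3.$$

The last equation can be rewritten as $x_3=zx_2+z^kx_1-z^ke_1+e_3$. This exchanges the roles of $e_1$ and $u$ and adds the edge $1\to3$.

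For $k=1$, the source $u$ is not masked, and the rewritten model violates Assumption 5. For $k=3$, it is masked by $x_1$, and both models are admissible. Rule (11) then returns the chain. The rewritten model requires two strengths to be exactly opposite, and lies in the null set of Theorem 7.

#### 6.1.3 Example 3: A Hidden Mediator Can Conceal an Effect

Let $w$ be hidden, and consider

$$x_1=e_1,\qquad w=azx_1+e_w,\qquad x_2=bzw+e_2,\qquad x_3=czx_2+dz^3w+e_3.$$

Here $C_{31}\ne0$. But $w$ is masked by $x_2$, and substituting $zw=(x_2-e_2)/b$ gives an admissible model with $C'_{31}=0$. This happens for all nonzero $a,b,c,d$. Thus rule (11) cannot recover the zero pattern of $\mathbf C$ for arbitrary hidden mediators. The first-arrival graph $1\to2\to3$ is still identified.

### 6.2 Comparison with Granger Causality

Granger causality asks whether one channel anticipates another, and a sensor delay can change the answer. The cross-ratio (7) compares two channels across two disturbances, so every sensor filter cancels.

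The result is simplest when all edges have the same positive latency, as in a first-order autoregression without instantaneous effects or a linear differential equation. Every edge between distinct observed variables is then a first-arrival edge. If the hidden variables are confounders, Theorem 6 already gives the whole graph for such admissible models, and one anchor matrix suffices.

## 7. Extensions of the Model

**No hidden variables.** Among models with $N=n$, the matrix $\mathbf C$ is identifiable without Assumption 5. The proof of Proposition 3 uses that assumption only to ensure $\mathbf g_u\ne0$, which is now automatic. The columns of $\mathbf H\mathbf G$ and $\mathbf H'\mathbf G'$ therefore agree up to order and scaling. Inverting gives $W'_{ij}=a_iW_{\sigma(i)j}c_j$ for a permutation $\sigma$ and nonzero $a_i,c_j\in K$. Hence

$$\prod_iW_{ii}\,\prod_iW'_{ii}=\prod_iW_{\sigma(i)i}\,\prod_iW'_{\sigma^{-1}(i)i}.$$

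The left side tends to one. If $\sigma$ is not the identity, the right side tends to zero by Assumption 2. So $\sigma$ is the identity and $\mathbf C=\mathbf C'$. A similar use of cycle products appears in Rothenhäusler et al. (2015).

**Non-Gaussian sensor noise.** Consider discrete-time models in which every observed variable has another observed variable as a descendant. Each sensor may then have additional non-Gaussian noise, independent of everything else and satisfying the conditions placed on a disturbance. By the proof in Section 4.1, this noise adds only coordinate axes to the identifiable set of lines. Every signature of a source has at least two nonzero entries, so the axes can be discarded. Theorems 6 and 7 therefore hold within this class.

## 8. Conclusion

Non-Gaussianity separates the disturbances of a linear system, and their relative onsets show which variables they can belong to. Neither step requires knowledge of the sensors. If there are no instantaneous cycles and fastest paths do not cancel, this gives the exact identified set of direct effects in discrete time, for any finite number of hidden variables. If the hidden variables are confounders, it generically gives the whole graph between the observed variables, including feedback. For Lévy-driven systems with generic smooth sensors, the positive results hold at any sampling interval. Efficient estimation of the signatures, and the sample sizes it requires, remain open.
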